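# Optimal Rates for Dynamic Tiering-based Federated Learning: A Weighted Aggregation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic tiering-based federated learning (DTFL), clients cut one shared network at different depths, train their part against a local loss, and leave the rest to the server. The existing convergence theorem treats each tier in isolation and gives a server-side rate of $1/\sqrt{RA^m}$, where $R$ is the number of rounds and $A^m$ is the smallest size of tier $m$. We show that averaging across tiers can make DTFL diverge for every step size. We then give a weighted, accelerated aggregation rule under which the shared model converges, without bounded gradients or an assumption on the drift of the activations. For strongly convex objectives and tiers that stay occupied, the noise in the shared layers decays as $1/(R\sum_m A^m)$. We also determine the worst-case cost of arbitrary adaptive schedules. Lower bounds for all randomized first-order methods match the statistical terms and the exponent of the transient term up to absolute constants. The statistical rates extend to non-convex objectives that satisfy a one-point regularity condition. With no curvature condition, a shared model admits no dimension-free rate.

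## 1 Introduction

Federated learning with large models is limited by its weakest devices. Split learning relieves them by moving the later layers to a server. Local-loss training also removes the wait for the server's gradients, because each client trains its layers through a small auxiliary head. Mohammadabadi et al. (2023) combined these ideas in DTFL, where a scheduler reassigns each client's cut layer, or *tier*, in every round.

Their Theorem 1 bounds the two sides of each tier separately. For strongly convex objectives with condition number $\kappa$, the client side has a transient of length at least $\kappa$ and an error of order $1/(RA^m)$. The server side has squared gradient norm of order $1/\sqrt{RA^m}$, provided the drift of the activation distribution is summable.

The proof of that theorem updates a tier's model with that tier's gradients only. The algorithm, however, averages all tiers into one model. A middle layer then receives local-loss gradients from some clients and server gradients from others, and this feedback can be unstable (Section 3.1).

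In this paper we prove a convergence theorem for the shared model. Our method, Weighted DTFL (W-DTFL), keeps the scheduler and the one-way flow of activations, and changes how gradients are combined. Theorem 1 gives its rates. Applied to one tier, it improves the server-side rate to $1/(RA^m)$ and accelerates the transient. Applied to several tiers, it shows how much of their data can be pooled. Theorem 2 shows that this amount is optimal.

## 2 Background and Related Works

**Local-loss Split Learning.** The drift assumption comes from Belilovsky et al. (2020). Han et al. (2021) brought it to split federated learning, and a version of it is still used by Kou et al. (2026). Nair et al. (2025) obtain an $R^{-1/2}$ non-convex rate by periodically fitting the heads to server gradients. These analyses fix the cut layer.

**Heterogeneous Cut Layers.** Zhao et al. (2026) analyze dynamic, client-specific cuts when the server returns gradients, so every update descends one objective. Federated early-exit training (Kaplan et al., 2024) also minimizes one weighted objective. The averaged DTFL update is in general not the gradient of any function. We know of no earlier upper or lower bound for that setting.

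**Coupled Stochastic Approximation.** A single tier is a cascade in which one problem supplies a parameter to another. Rates of order $1/R$, in some cases up to logarithms, are known for such systems (Jiang & Shanbhag, 2016; Shen & Chen, 2022; Huang et al., 2024). The exponent of $R$ for one tier is therefore not new. Our contribution is the treatment of overlapping cascades on shared parameters, with sharp dependence on the tier sizes, the coupling and the condition number.

**Techniques Used.** Our momentum step adapts Ghadimi & Lan (2012). Weights that grow first geometrically and then quadratically follow Stich (2019). The non-convex condition is that of Candès et al. (2015). The transient lower bound adapts the chain of Nesterov (2004), with flattened links and random directions as in Woodworth & Srebro (2016).

## 3 Weighted Dynamic Tiering-based Federated Learning

### 3.1 Problem Statement

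There are $K$ clients, $M$ tiers, and a model $w=(w_1,\dots,w_{M+1})$ of $M+1$ modules. Tier $m$ has client side $w^{c_m}=(w_1,\dots,w_m)$, server side $w^{s_m}=(w_{m+1},\dots,w_{M+1})$, and its own head $a_m$. Its objectives are
$$f^{c_m}(w^{c_m},a_m)\qquad\text{and}\qquad f^{s_m}(w^{s_m};w^{c_m}).$$
The second is differentiated only in $w^{s_m}$. The optimum of the tier is obtained by minimizing $f^{c_m}$ and then minimizing $f^{s_m}$ at the resulting client side. In each round the scheduler places $n_m$ clients in tier $m$, possibly depending on the past.

We train with a set $\mathcal S$ of $J$ tiers, for example all of them. The state is $z=(w,(a_m)_{m\in\mathcal S})$. A *side* is an index $i=(m,c)$ or $i=(m,s)$ with $m\in\mathcal S$. Let $P_i$ select the variables of side $i$, so that $P_{m,c}z=(w^{c_m},a_m)$ and $P_{m,s}z=w^{s_m}$. Let $V_i(z)$ be the gradient of side $i$. The tiers are *compatible* if all $V_i$ vanish at one point. One model can reach the optimum of every tier only in this case.

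**Plain averaging can diverge.** Take three scalar modules, no noise, no trainable heads, and two clients with identical data, one in each tier. Let
$$f^{c_1}=\tfrac12w_1^2,\qquad f^{c_2}=w_1^2-w_1w_2+w_2^2,\qquad f^{s_1}=f^{s_2}=\tfrac12(w_2-15w_1)^2+\tfrac12w_3^2 .$$
Each objective is $1$-strongly convex and $3$-smooth in its own variables, and $w=0$ is optimal for both tiers. One DTFL round with step size $\eta$, computed on the activations that the clients send, is
$$w\leftarrow w-\tfrac{\eta}{2}\,(3w_1-w_2,\ 3w_2-16w_1,\ 2w_3).$$
From $(1,4,0)$, the iterates are $(1+\eta/2)^r(1,4,0)$. They diverge for every $\eta>0$, so a guarantee for the shared model requires a different update.

### 3.2 Weighted Local-loss-based Training

Each tier carries a weight $W_m>0$, which grows by $\alpha_m\ge0$ in each round. Empty tiers have $\alpha_m=0$. Client sides receive an extra factor $\lambda=144\chi$, where $\chi$ is the coupling constant of Section 3.4. Put $\lambda_{m,c}=\lambda$ and $\lambda_{m,s}=1$. For a side $i$ of tier $m$, define
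$$\omega_i=\lambda_iW_m,\qquad \gamma_i=\lambda_i\alpha_m,\qquad \Gamma=\sum_i\omega_iP_i^\top P_i,\qquad \Lambda=\sum_i\gamma_iP_i^\top P_i .$$
Both matrices are diagonal. The server stores $z$ and one vector $u_i$ per side, initially $u_i=P_iz^0$. Below, $\mu$ is the strong convexity constant.

**Algorithm 1: One round of W-DTFL.**

1. Given the tier sizes, choose $\alpha_m$ as in Section 3.3. Set $t_m=\alpha_m/(W_m+\alpha_m)$ and $v_i=(1-t_m)u_i+t_mP_iz$.
2. Each client of tier $m$ uploads labels, activations computed with $w^{c_m}$, and a stochastic local-loss gradient at $v_{m,c}$.
3. From these activations the server computes stochastic gradients at $v_{m,s}$. Let $g_i$ be the average gradient of side $i$ over the tier.
4. Aggregate:
$$z^+=(\Gamma+2\Lambda)^{-1}\Big[\Gamma z+2\sum_i\gamma_iP_i^\top\big(v_i-\tfrac2\mu g_i\big)\Big].\tag{1}$$
5. Set $u_i^+=(1-t_m)u_i+t_mP_iz^+$ and $W_m^+=W_m+\alpha_m$.

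Equation (1) is a module-wise weighted average. Compared with DTFL, a client downloads a second copy of its layers and makes one more forward pass. It still receives no gradients from the server.

### 3.3 Dynamic Weight Scheduling

Write $S=\sum_{m\in\mathcal S}W_m$ and $\rho=1/\tau$, with $\tau$ given in Theorem 1. We use two rules.

- **(a) Persistent tiers.** Suppose $n_m\ge A^m\ge1$ in every round for all $m\in\mathcal S$. With sums over $\mathcal S$, let
$$A=\sum_mA^m,\qquad p_m=\frac{A^m}{A},\qquad q_m=\sum_{m'\ge m}p_{m'},\qquad \pi_m=q_m^2-(q_m-p_m)^2 .$$
Set $W_m=\pi_m\phi$, where $\phi^0=e^{-\rho R/8}$ and $\phi^+=\phi+\rho\min\{\phi,\sqrt\phi\}$.

- **(b) Arbitrary schedules.** Suppose only that the tiers in $\mathcal S$ receive a known total of $N$ client-rounds. If $\mathcal S$ contains all tiers, then $N=KR$. Set
$$W_m^0=e^{-\rho N/(8JK)},\qquad \alpha_m=\rho\,\frac{n_m}{K}\,\min\big\{W_m,\ \sqrt{W_m},\ \sqrt{S/J}\big\}.\tag{2}$$

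### 3.4 Convergence Analysis

We assume that **(B1)** each objective is $L$-smooth and $\mu$-strongly convex in its own variables; **(B2)** each server-side gradient is $\ell$-Lipschitz in $w^{c_m}$; and **(B3)** tier gradients are unbiased, with per-client noise levels $H^2$ on the modules and $H_a^2$ on the head, plus $\beta$ times the squared gradient norm. Appendix A.1 gives the precise statements. Put
$$\kappa=L/\mu,\qquad \chi=1+\ell^2/\mu^2 .$$

Condition (B2) holds whenever the end-to-end loss is $\ell$-smooth. Condition (B3) follows from the variance, dissimilarity and sampling assumptions of the original analysis (Lemma 1). Frozen heads have $H_a=0$.

The equation $\sum_i\pi_m\lambda_iP_i^\top V_i(z)=0$ has exactly one solution, which we call the *equilibrium* (Lemma 2). For compatible tiers it is their common optimum. For a reference point $z^\star$, write
$$D^2=\|w^0-w^\star\|^2+\max_m\|a_m^0-a_m^\star\|^2,\qquad \zeta=\max_i\|V_i(z^\star)\|,\qquad \bar H_a^2=H_a^2+\beta\zeta^2 .$$
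Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 1 (Convergence of W-DTFL).** Assume (B2) and (B3).

**Convex:** Under (B1), the shared model satisfies $\mathbb E\|w^R-w^\star\|^2\le C\chi\mathcal E$ in each of the following cases.

(a) *Persistent tiers.* Let $\tau=4\sqrt\kappa+144\beta\kappa/\min_mA^m$ and $R\ge\tau$. Let $z^\star$ be the equilibrium, and
$$\mathcal E=\kappa D^2e^{-R/(8\tau)}+\frac{H^2+J\bar H_a^2}{\mu^2R\sum_{m\in\mathcal S}A^m}.$$

(b) *Arbitrary schedules.* Let $\tau=4\sqrt\kappa+144\beta\kappa/K$ and $N\ge JK\tau$. Let $z^\star$ be any fixed point, and
$$\mathcal E=\kappa D^2e^{-N/(8JK\tau)}+\frac{\min\{J,\chi\}H^2+J\bar H_a^2}{\mu^2N}+\frac{\zeta^2}{\mu^2}.$$

In both cases, if $\zeta=0$, the final $u_i$ and weights also satisfy
$$\mathbb E\sum_{m\in\mathcal S}\frac{W_m}{S}\Big[f^{c_m}(u_{m,c})-\min f^{c_m}+\frac{f^{s_m}(u_{m,s};w^{c_m\star})-\min f^{s_m}(\cdot\,;w^{c_m\star})}{\chi}\Big]\le C\mu\mathcal E.\tag{3}$$

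**Non-convex:** Replace (B1) by the regularity condition (B1′) at a common stationary point $z^\star$. Run the algorithm with $t_m=1$, and replace $4\sqrt\kappa$ by $32\kappa$ in $\tau$. Then both bounds on $\mathbb E\|w^R-w^\star\|^2$ hold.

The proof is in Appendix A.

**Comparison with the original theorem.** That theorem corresponds to $\mathcal S=\{m\}$, where $\zeta=0$ at the tier's optimum. Its noise level is $H_1^2=\sigma^2+(1-A^m/K)G_2^2$, where $(G_2,B)$ are the dissimilarity constants. Lemma 1 gives $H^2,H_a^2\le4H_1^2$ and $\beta=4(B^2-1)$. The orders compare as follows.

| | Mohammadabadi et al. | Theorem 1 |
|---|---|---|
| Time scale of the exponential term | $\kappa(1+B^2)$ | $\sqrt\kappa+\kappa(B^2-1)/A^m$ |
| Client-side gap | $1/(RA^m)$ | $1/(RA^m)$, or $1/\sum_rn_m^r$ by (b) |
| Server-side squared gradient | $1/\sqrt{RA^m}$ | $1/(RA^m)$, or $1/\sum_rn_m^r$ by (b) |
| Server-side hypothesis | bounded gradients, summable drift | (B2) |
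| Shared model | not covered | cases (a) and (b) |

Our exponential term has an extra prefactor $\kappa$. The original client-side bound is printed with an extra factor $\eta$, which the lemma used in its proof does not supply. The $1/R$ server-side rate also holds under the original drift hypothesis in place of (B2); see the remark in Appendix A.3.1.

## 4 Optimality Evaluation

Consider the instances of any finite dimension that satisfy (B1)–(B3) with $\kappa\ge16$ and $\beta=0$, have identical clients and compatible tiers, and have initial distance at most $D$. An *algorithm* is any randomized procedure that knows the schedule. In each round it obtains, for every client, a stochastic gradient of each side of that client's tier, at points of its choice. After $R$ rounds it outputs $\hat w$.

**Theorem 2 (Lower bounds).**

(i) Fix any schedule. Let tier $m$ receive $N_m$ client-rounds, and let each tier be occupied in at most $T$ rounds. Put
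$$\nu=\min_{\mathcal S}\frac{H^2+|\mathcal S|H_a^2}{\sum_{m\in\mathcal S}N_m},$$
where the minimum is over sets with a positive denominator. Every algorithm has an instance on which
$$\mathbb E\|\hat w-w^\star\|^2\ge c\,\kappa^{-1/2}D^2e^{-20T/\sqrt\kappa}+c\min\{D^2,\ \chi\nu/\mu^2\}.$$

(ii) For $R\ge M$ there is a schedule on which every algorithm has an instance with
$$\mathbb E\|\hat w-w^\star\|^2\ge c\min\Big\{D^2,\ \frac{\chi\min\{M,\chi\}H^2}{\mu^2KR}\Big\}.$$

The proof is in Appendix B. For $\beta=\zeta=0$, it has three consequences.

- **Constant tier sizes.** Case (a) with the best $\mathcal S$ has the optimal statistical term and the optimal time scale $\sqrt\kappa$, for every profile of sizes.
- **Worst-case schedules.** Case (b) with all tiers is optimal in the same sense. Part (ii) matches its $H^2$ term. Part (i), applied to a schedule that gives each tier at most $\lceil R/M\rceil$ rounds, matches its $H_a^2$ term and its time scale $M\sqrt\kappa$.
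- **Noisy heads.** If $H_a$ and $H$ have the same order, the optimal statistical term for every fixed schedule is $\chi H^2/(\mu^2\max_mN_m)$. Case (b) attains it with the most used tier. The gain from pooling thus requires heads that are less noisy than the modules.

Finally, some curvature condition is necessary.

**Proposition 3.** Let $M=2$. For every $K$, $R$, schedule and algorithm, there is a noiseless instance with the following properties. All objectives are convex and $1$-smooth in their own variables, with bounded gradients and $\ell=4$. The tiers have a common optimum at distance $1$ from the start. With probability at least $1/2$, some side has gradient norm at least $1/2$ at the output.

In particular, the general non-convex part of the original theorem has no dimension-free counterpart for a shared model.

## 5 Conclusion

Weighted aggregation makes the shared DTFL model converge, at rates that are optimal in the senses stated in Section 4. We do not claim optimality of the dependence on $\beta$ and $\zeta$, or of the prefactor of the exponential term. As in the original proof, we analyze one gradient step per round and assume unbiased tier gradients. Several local steps, and schedulers whose changing assignments correlate with the data, remain open.

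# Appendix

## A Proof of Theorem 1

### A.1 Additional definitions

**Assumption B1.** The function $f^{c_m}$, and $f^{s_m}(\cdot\,;x)$ for every $x$, are $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

**Assumption B1′.** All $V_i(z^\star)=0$. For each side, the function $h=f^{c_m}$ or $h=f^{s_m}(\cdot\,;w^{c_m\star})$ satisfies, with $0<\mu\le L$,
$$\langle\nabla h(v),v-P_iz^\star\rangle\ge\tfrac\mu2\|v-P_iz^\star\|^2+\tfrac1{2L}\|\nabla h(v)\|^2\quad\text{for all }v .$$
A non-convex example is $h'(v)=v(2+\sin v)$, with $\mu=1$ and $L=3$.

**Assumption B2.** $\|\nabla f^{s_m}(y;x)-\nabla f^{s_m}(y;x')\|\le\ell\|x-x'\|$ for all $x,x',y$.

Let $\mathbb E_r$ condition on the past and on the tier sizes of round $r$. Let $\bar g_{m,c}=\nabla f^{c_m}(v_{m,c})$, $\bar g_{m,s}=\nabla f^{s_m}(v_{m,s};w^{c_m})$ and $\xi_i=g_i-\bar g_i$. We distinguish three kinds of error: the module part of $\xi_{m,c}$, the head part of $\xi_{m,c}$, and $\xi_{m,s}$. Sums involving $1/n_m$ run over occupied tiers.

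**Assumption B3.** $\mathbb E_r\xi_i=0$. For the errors $(\xi_m)_m$ of any one kind, and any linear maps $X_m$ fixed by the conditioning,
$$\mathbb E_r\Big\|\sum_mX_m\xi_m\Big\|^2\le\sum_m\frac{\|X_m\|^2}{n_m}\big(H_\bullet^2+\beta\|\bar g_m\|^2\big).$$
Here $\bar g_m$ is the exact gradient of the corresponding side. We take $H_\bullet=H_a$ for heads and $H_\bullet=H$ otherwise.

### A.2 Key Lemmas

**Lemma 1 (Sampling models).** Let the clients' minibatch errors be independent and centered. Let their variance be at most $\sigma^2$, and at most $\sigma_a^2$ on the head.

1. Suppose each tier's objectives are always the averages over its current members. This covers fixed membership, and identical data distributions under any scheduler. Then (B3) holds with $H=\sigma$, $H_a=\sigma_a$ and $\beta=0$.
2. Suppose the objectives are averages over all clients, and the assignment is uniform given the sizes, as in the original proof. Suppose also that $\frac1K\sum_k\|\nabla f_k\|^2\le G_2^2+B^2\|\nabla f\|^2$ on every side. Then (B3) holds with $\beta=4(B^2-1)$, after adding $4(1-\underline n/K)G_2^2$ to $\sigma^2$ and $\sigma_a^2$. Here $\underline n$ is a lower bound on the nonzero sizes of tiers in $\mathcal S$.

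*Proof.* Minibatch errors contribute at most $\sum_m\|X_m\|^2\sigma^2/n_m$, with $\sigma_a$ for heads. This proves part 1.

In part 2 these errors are uncorrelated with the assignment error, whose variance we compute as in Hoeffding (1951). We may assume $K\ge2$. Let $y_{km}$ be $X_m/n_m$ applied to the deviation of client $k$'s gradient from the mean, with $X_m=0$ for unused tiers. Then $\sum_ky_{km}=0$. Two distinct clients fall in tiers $m,m'$ with probability $n_m(n_{m'}-\mathbf 1_{m=m'})/(K(K-1))$. Writing $m(k)$ for the tier of client $k$ and $p_m=n_m/K$, we get
$$\mathbb E_r\Big\|\sum_ky_{k,m(k)}\Big\|^2=\frac{K}{2(K-1)}\sum_k\sum_{m\ne m'}p_mp_{m'}\|y_{km}-y_{km'}\|^2\le4\sum_{k,m}p_m(1-p_m)\|y_{km}\|^2 .$$
Finally, use $\frac1K\sum_k\|\nabla f_k-\nabla f\|^2\le G_2^2+(B^2-1)\|\nabla f\|^2$. ∎

**Lemma 2 (Equilibrium).** Under (B1) and (B2), the map $V=\sum_i\pi_m\lambda_iP_i^\top V_i$ has exactly one zero.

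*Proof.* Let $x=\|P_{m,c}(z-z')\|$ and $y=\|P_{m,s}(z-z')\|$. Tier $m$ contributes at least
$$\pi_m(\lambda\mu x^2+\mu y^2-\ell xy)\ge\tfrac12\pi_m\mu(\lambda x^2+y^2)$$
to $\langle V(z)-V(z'),z-z'\rangle$. So $V$ is strongly monotone and Lipschitz, and $z\mapsto z-\eta V(z)$ is a contraction for small $\eta$. ∎

**Lemma 3 (Growth of the weights).** Let $\rho\le1/4$. Let $p_m^r\ge0$ satisfy $\sum_mp_m^r\le1$ and $\sum_{r,m}p_m^r=T\ge J/\rho$. Suppose $W_m^0=e^{-\rho T/(8J)}$ and $\alpha_m=\rho p_m\min\{W_m,\sqrt{W_m},\sqrt{S/J}\}$. Then
$$\frac{\rho^2T^2}{144J}\le S^R\le\frac{9\rho^2T^2}{4J}.$$

*Proof.* Put $x=\sqrt{JS}$. In one round $x^2$ grows by at most $\rho x\sum_mp_m$, so $x$ grows by at most $\frac\rho2\sum_mp_m$. Since $x^0\le J\le\rho T$, the upper bound follows.

Give the pair $(r,m)$ type 1, 2 or 3 according to the first entry that attains the minimum. Let $T_1,T_2,T_3$ be the sums of $p_m^r$ over each type.

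A type 1 pair has $W_m\le1$ and raises $\log W_m$ by at least $\rho p_m/2$. Hence the type 1 pairs of tier $m$, apart from the last, have total mass at most $T/(4J)$. It follows that $T_1\le T/4+J\le T/2$.

For the other types, use $\sqrt{y^2+ay}\ge y+a/3$, valid for $y\ge1$ and $0\le a\le1$. A type 2 pair has $W_m\ge1$, so it raises $\sqrt{W_m}$ by at least $\rho p_m/3$. By Cauchy–Schwarz, $x^R\ge\sum_m\sqrt{W_m^R}\ge\rho T_2/3$.

A type 3 pair has $\sqrt{S/J}\le W_m\le S$, so $x\ge1$. A round with type 3 mass $p$ raises $x^2$ by at least $\rho px$. Therefore $x^R\ge\rho T_3/3$.

Since $\max\{T_2,T_3\}\ge T/4$, we obtain $x^R\ge\rho T/12$. ∎

### A.3 Proof of convergence

#### A.3.1 Convex functions

Let $e=z-z^\star$, $\Delta=z^+-z$, $b_i=V_i(z^\star)$ and $\|y\|_\Gamma^2=y^\top\Gamma y$. Define $h_i$ by subtracting $\langle b_i,\cdot\rangle$ and a constant from $f^{c_m}$ or $f^{s_m}(\cdot\,;w^{c_m\star})$, so that $h_i$ has minimum $0$ at $P_iz^\star$. By (B2),
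$$g_i=\nabla h_i(v_i)+b_i+\delta_i+\xi_i,\qquad \delta_{m,c}=0,\qquad \|\delta_{m,s}\|\le\ell\|P_{m,c}e\| .$$
Both weight rules ensure that
$$\alpha_m\le\rho W_m,\qquad \rho\le\frac1{4\sqrt\kappa},\qquad 144\beta\kappa\,\alpha_m\le n_mW_m.\tag{4}$$
We track the potential
$$\Psi=\sum_i\omega_ih_i(u_i)+\tfrac\mu8\|e\|_\Gamma^2 .$$

**Progress on one side.** Drop the indices. Averaging the lower bounds given by strong convexity and by smooth convexity yields
$$h(v)+\langle\nabla h(v),Pz^\star-v\rangle\le-\tfrac\mu4\|v-Pz^\star\|^2-\tfrac1{4L}\|\nabla h(v)\|^2 .$$
Expanding $v-Pz^\star=Pe^+-(Pz^+-v)$ gives
$$\|v-Pz^\star\|^2\ge\|Pe^+\|^2-2\langle Pz^+-v,Pe^+\rangle.\tag{5}$$
Since $u^+-v=tP\Delta$, smoothness and convexity give
$$h(u^+)\le(1-t)h(u)+t\big[h(v)+\langle\nabla h(v),Pz^+-v\rangle\big]+\tfrac L2t^2\|P\Delta\|^2 .$$
Multiply by $\omega^+=\omega+\gamma$. We have $t\omega^+=\gamma$ and $Lt^2\omega^+\le L\rho^2\omega\le\mu\omega/16$. Hence
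$$\omega^+h(u^+)-\omega h(u)\le\gamma\Big[\big\langle\nabla h(v)+\tfrac\mu2(Pz^+-v),Pe^+\big\rangle-\tfrac\mu4\|Pe^+\|^2-\tfrac1{4L}\|\nabla h(v)\|^2\Big]+\tfrac\mu{32}\omega\|P\Delta\|^2.\tag{6}$$

**Aggregation.** Equation (1) is equivalent to
$$\sum_i\gamma_iP_i^\top\big(g_i+\tfrac\mu2(P_iz^+-v_i)\big)=-\tfrac\mu4\Gamma\Delta .$$
The inner product of the right side with $e^+$ is $\frac\mu8(\|e\|_\Gamma^2-\|e^+\|_\Gamma^2-\|\Delta\|_\Gamma^2)$. Summing (6) and using $\Gamma^+=\Gamma+\Lambda$, we obtain
$$\Psi^+-\Psi\le-\tfrac\mu8\|e^+\|_\Lambda^2-\tfrac{3\mu}{32}\|\Delta\|_\Gamma^2-\tfrac1{4L}\sum_i\gamma_i\|\nabla h_i(v_i)\|^2-\sum_i\gamma_i\langle\xi_i+\delta_i+b_i,P_ie^+\rangle.\tag{7}$$
We bound the three parts of the last sum in turn.

**Noise.** Let $\Xi=\sum_i\gamma_iP_i^\top\xi_i$. Since $\mathbb E_r\langle\Xi,e\rangle=0$,
$$-\mathbb E_r\langle\Xi,e^+\rangle\le\tfrac\mu{16}\mathbb E_r\|\Delta\|_\Gamma^2+\tfrac4\mu\mathbb E_r\|\Xi\|_{\Gamma^{-1}}^2.\tag{8}$$
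Put $Q_m=\max\{\sum_{m'\ge m}W_{m'},\,S/\lambda\}$, so that $W_m\le Q_m\le S$. On module $j$, the entry of $\Gamma$ is $\lambda\sum_{m\ge j}W_m+\sum_{m<j}W_m$. This is at least $S$ for every $j$, and at least $\lambda Q_m$ for $j\le m$. On head $m$, the entry is $\lambda W_m$.

The three kinds of error therefore enter $\Gamma^{-1/2}\Xi$ through maps whose squared norms are at most $\lambda\alpha_m^2/Q_m$, $\lambda\alpha_m^2/W_m$ and $\alpha_m^2/Q_m$. Head errors are orthogonal to the other two kinds, and we separate those two at the cost of a factor 2. By (B3),
$$\mathbb E_r\|\Xi\|_{\Gamma^{-1}}^2\le4\lambda\sum_m\frac{\alpha_m^2}{n_m}\Big(\frac{H^2}{Q_m}+\frac{H_a^2}{W_m}\Big)+3\beta\sum_i\frac{\gamma_i\alpha_m}{n_mW_m}\|\bar g_i\|^2 .$$
Now use $\|\bar g_i\|^2\le3(\|\nabla h_i(v_i)\|^2+\|\delta_i\|^2+\zeta^2)$ and (4). This gives
$$\tfrac4\mu\mathbb E_r\|\Xi\|_{\Gamma^{-1}}^2\le\tfrac{72\lambda}\mu\mathcal V+\tfrac1{4L}\sum_i\gamma_i\big(\|\nabla h_i(v_i)\|^2+\|\delta_i\|^2\big),\qquad \mathcal V:=\sum_m\frac{\alpha_m^2}{n_m}\Big(\frac{H^2}{Q_m}+\frac{\bar H_a^2}{W_m}\Big).\tag{9}$$

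**Drift of the activations.** For $\delta=\delta_{m,s}$, Young's inequality gives
$$-\langle\delta,P_{m,s}e^+\rangle+\tfrac1{4L}\|\delta\|^2\le\tfrac\mu{16}\|P_{m,s}e^+\|^2+\tfrac{17}{4\mu}\|\delta\|^2 .$$
The last term is at most $\frac{9\ell^2}\mu(\|P_{m,c}e^+\|^2+\|P_{m,c}\Delta\|^2)$. Our choice of $\lambda$ gives $9\ell^2/\mu\le\lambda\mu/16$. Multiply by $\alpha_m$, sum over $m$, and use $\Lambda\preceq\Gamma/4$:
$$\sum_i\gamma_i\Big(-\langle\delta_i,P_ie^+\rangle+\tfrac1{4L}\|\delta_i\|^2\Big)\le\tfrac\mu{16}\|e^+\|_\Lambda^2+\tfrac\mu{64}\|\Delta\|_\Gamma^2.\tag{10}$$

**Disagreement between tiers.** In case (a), the vector $\sum_i\gamma_iP_i^\top b_i$ is a multiple of $V(z^\star)=0$, so the $b_i$ contribute nothing. In case (b),
$$-\sum_i\gamma_i\langle b_i,P_ie^+\rangle\le\tfrac\mu{16}\|e^+\|_\Lambda^2+\tfrac{8\lambda\zeta^2}\mu\sum_m\alpha_m.\tag{11}$$

**Summing over rounds.** Insert (8)–(11) into (7). The terms in $\|\nabla h_i(v_i)\|^2$ cancel, and the coefficients of $\|e^+\|_\Lambda^2$ and $\|\Delta\|_\Gamma^2$ are nonpositive. Smoothness gives $\Psi^0\le\lambda LS^0D^2$. Therefore
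$$\mathbb E\Psi^R\le\lambda LS^0D^2+\frac{72\lambda}\mu\,\mathbb E\sum_r\mathcal V^r+\frac{8\lambda\zeta^2}\mu\,\mathbb ES^R,\tag{12}$$
and the last term is absent in case (a).

*Case (a).* We have $S=\phi$, $Q_m\ge q_m^2\phi$, $\pi_m\le2p_mq_m$, $\alpha_m^2\le\pi_m^2\rho^2\phi$ and $n_m\ge Ap_m$. Hence
$$\mathcal V\le\rho^2\sum_m\frac{4p_m^2H^2+2p_m\bar H_a^2}{Ap_m}=\frac{\rho^2(4H^2+2J\bar H_a^2)}A .$$
Lemma 3, applied to $\phi$ as a single weight with $T=R$, gives $S^R\ge\rho^2R^2/144\ge1/144$.

*Case (b).* Let $p_m=n_m/K$ and $T=N/K$. Rule (2) gives $\alpha_m^2/n_m\le(\rho^2p_m/K)\min\{W_m,S/J\}$. Since $Q_m\ge\max\{W_m,S/\lambda\}$,
$$\sum_r\mathcal V^r\le\frac{\rho^2T}K\big(\min\{1,\lambda/J\}H^2+\bar H_a^2\big).$$
On every sample path, Lemma 3 places $S^R$ between $\rho^2T^2/(144J)\ge J/144$ and $9\rho^2T^2/(4J)$.

In either case, dividing (12) by the deterministic lower bound on $S^R$ gives
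$$\mathbb E[\Psi^R/S^R]\le C\lambda\mu\mathcal E .$$
Every module entry of $\Gamma$ is at least $S$, so $\Psi^R/S^R\ge\frac\mu8\|w^R-w^\star\|^2$. This proves the distance bound. When $\zeta=0$, the values $h_i(u_i)$ are the optimality gaps, which proves (3). ∎

**Remark (the original drift hypothesis).** Take $J=1$ in case (a). Instead of (B2), suppose that $\mathbb E\|\delta_{m,s}^r\|^2\le G^2d_r$. The original analysis derives a bound of this form from the drift $d_r$. Run the algorithm with $\chi=1$, and keep the term $\frac{17}{4\mu}\alpha\|\delta\|^2$ in the derivation of (10). Since $\alpha\le\rho\sqrt{S^R}\le12S^R/R$, the bound (3) holds with $G^2\sum_rd_r/(\mu^2R)$ added to $\mathcal E$.

#### A.3.2 Non-convex functions

Now $v_i=P_iz$ and $b_i=0$. Take $\Psi=\frac\mu8\|e\|_\Gamma^2$. By (B1′) and Young's inequality,
$$\langle\nabla h(v),Pe^+\rangle\ge\tfrac\mu4\|Pe\|^2+\tfrac1{4L}\|\nabla h(v)\|^2-L\|P\Delta\|^2 .$$
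Since $\rho\le1/(32\kappa)$, we have $\gamma L\le\mu\omega/32$. Together with (5), this shows that the right side of (6) is nonnegative. So (7) holds for the new potential, and so does the bound on $\Psi^0$. The rest of the proof of the distance bound uses only (4), (B2) and (B3). ∎

## B Proofs of the Lower Bounds

All algorithms start at $0$. We draw a random instance and compare the true run with a *decoy run*. The decoy run uses the same randomness but takes its answers from simpler functions. If the true and decoy gradients agree at every query of the decoy run, the two runs coincide by induction. The number of queries is fixed while the dimension $d$ tends to infinity, so union bounds over queries preserve probabilities of order $o(1)$.

### B.1 Key Lemmas

Let $\mathcal N_a=N(0,a^2I_d/d)$ and $\psi(y)=(1-\|y\|^2)_+^2$. The function $\psi$ is $2$-Lipschitz, and its gradient is $8$-Lipschitz.

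**Lemma 4 (Unlearnable vectors).** Let $X\sim\mathcal N_a$ be observed at most $n$ times with independent additive noise $\mathcal N_s$, where $na^2\le s^2$. Let $\hat X$ be computed from these observations and from independent information. Then $\Pr(\|\hat X-X\|\le a/2)\to0$ as $d\to\infty$, uniformly in $\hat X$.

*Proof.* The posterior is an isotropic Gaussian with coordinate variance at least $a^2/(2d)$. Among balls of a given radius, the one centered at its mean has the largest mass (Anderson, 1955). The probability is thus at most $\Pr(\|Z\|^2\le d/2)$ for a standard Gaussian $Z$, and this tends to $0$. ∎

**Lemma 5 (Hidden minimizers).** If $\|x^\circ-x^\star\|\le2\epsilon$, then
$$F(x)=\mu\|x-x^\circ\|^2+2\mu\langle x^\circ-x^\star,x-x^\star\rangle\,\psi\Big(\frac{x-x^\star}{48\epsilon}\Big)$$
is $\mu$-strongly convex and $3\mu$-smooth, with minimizer $x^\star$. Its gradient is $2\mu(x-x^\circ)$ whenever $\|x-x^\star\|\ge48\epsilon$.

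*Proof.* The map $y\mapsto\langle v,y\rangle\psi(y)$ is supported in the unit ball, and its gradient is Lipschitz with constant $(2\cdot2+8)\|v\|$. So the gradient of the second term of $F$ is Lipschitz with constant $2\mu\cdot12\cdot2\epsilon/(48\epsilon)=\mu$. Direct differentiation gives $\nabla F(x^\star)=0$. ∎

### B.2 Proof of Theorem 2

It suffices to prove the two terms of (i) separately.

**Common construction for the statistical terms.** Let $w_1,\dots,w_M$ and the heads lie in $\mathbb R^d$, and let $w_{M+1}\in\mathbb R$. Draw $w_1^\star\sim\mathcal N_\epsilon$, and draw $w_{M+1}^\star=\pm\ell\epsilon/(8\mu)$ with a fair sign. Certain other blocks of $z^\star$, called *gates*, are drawn independently from $\mathcal N_{96\epsilon}$. All remaining blocks are $0$.

Every tier uses the same noiseless server loss
$$f(w)=\frac\mu2\sum_{j\ge2}\Big\|w_j-\psi\Big(\frac{2(w_1-w_1^\star)}\epsilon\Big)w_j^\star\Big\|^2 .$$
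It satisfies (B1), and its server-side minimizer at $w_1=w_1^\star$ is $w^{s_m\star}$. It satisfies (B2) provided that
$$\sum_{j\ge2}\|w_j^\star\|^2\le\frac{\ell^2\epsilon^2}{16\mu^2}.\tag{13}$$

Let $x^\star=P_{m,c}z^\star$. An ungated tier has $f^{c_m}(x)=\mu\|x-x^\star\|^2$. A gated tier owns one gate among its client-side blocks. It uses the function of Lemma 5, where $x^\circ$ is $x^\star$ with its first module set to zero.

The decoy run answers server queries by $\mu w^{s_m}$. It answers client queries of gated tiers by $2\mu(x-x^\circ)$ plus noise, and those of ungated tiers truthfully. This run is independent of the sign of $w_{M+1}^\star$.

We check below that, in the decoy run, Lemma 4 applies to $w_1^\star$ throughout, and to each gate whenever its owner is queried. Then the following hold with probability $1-o(1)$:

- $\|w_1^\star\|\le2\epsilon$, and every gate has norm at most $192\epsilon$.
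- No client query of a gated tier is within $48\epsilon$ of its gate, in the coordinates of that gate.
- Neither a server query nor the output has its first module within $\epsilon/2$ of $w_1^\star$.

On this event the two runs coincide. With probability $1/2-o(1)$, the squared error is therefore at least
$$\frac{\epsilon^2}4+\frac{\ell^2\epsilon^2}{64\mu^2}\ge\frac{\chi\epsilon^2}{64}.$$
Given (13), the squared initial distance is at most $5\chi(96\epsilon)^2$. We require this to be at most $D^2$. Averaging over the draw then gives a fixed admissible instance with expected error at least $c\chi\epsilon^2$.

**Statistical term of (i).** Assume $\nu>0$, and let $\mathcal B=\{m:N_m\nu>2H_a^2\}$. The definition of $\nu$ gives
$$\nu\sum_{m\in\mathcal B}N_m\le H^2+|\mathcal B|H_a^2\le H^2+\frac\nu2\sum_{m\in\mathcal B}N_m ,$$
so $\sum_{m\in\mathcal B}N_m\le2H^2/\nu$.

Tiers in $\mathcal B$ are ungated, with noise $\mathcal N_H$ on the first module. Every other tier has its head as its gate, with noise $\mathcal N_{H_a}$ on that head. Choose
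$$(96\epsilon)^2=\min\Big\{\frac\nu{8\mu^2},\frac{D^2}{5\chi}\Big\}.$$
The decoy run observes $w_1^\star$ at most $2H^2/\nu$ times, with noise $\mathcal N_{H/(2\mu)}$. It observes each gate at most $2H_a^2/\nu$ times, with noise $\mathcal N_{H_a/(2\mu)}$. So Lemma 4 applies. Condition (13) holds because $w_2^\star=\dots=w_M^\star=0$. This proves the claimed term.

**Part (ii).** Let $J=\min\{M-1,\lfloor10^{-6}\ell^2/\mu^2\rfloor\}$. If $J=0$, then $\min\{M,\chi\}\le C$, and (i) suffices because $\nu\ge H^2/(KR)$. Otherwise $J\ge c\min\{M,\chi\}$.

Send all clients through tiers $2,\dots,J+1$ in increasing order, for at most $2R/J$ rounds each. The gate of such a tier $m$ is $w_m^\star$, and its noise $\mathcal N_H$ lies on module $m$. The unused tiers are ungated. Choose
$$(96\epsilon)^2=\min\Big\{\frac{JH^2}{8\mu^2KR},\frac{D^2}{5\chi}\Big\}.$$
The decoy run never observes $w_1^\star$. Until it leaves tier $m$, it has observed $w_m^\star$ at most $2KR/J$ times, with noise $\mathcal N_{H/(2\mu)}$. Later tiers reveal this gate, but tier $m$ is never visited again. So Lemma 4 applies.

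The gates have total squared norm at most $192^2J\epsilon^2\le3\ell^2\epsilon^2/(64\mu^2)$, which gives (13). This proves (ii).

**Transient term of (i).** We use no noise, and server objectives $\frac\mu2\|w^{s_m}\|^2$. For each tier, independently draw a uniform orthonormal family $o_1,\dots,o_T$ in its head space. Draw one uniform unit vector $o_{T+1}$ in the space of $w_1$, shared by all tiers. For $x=(w_1,a_m)$, write $x_t=\langle o_t,x\rangle$. With $s>0$, let
$$f^{c_m}=\mu\|x\|^2-sx_1+\frac L{16}\sum_{t=1}^T\big(|x_t-x_{t+1}|-\delta\|x\|\big)_+^2+\mu\sum_{j=2}^m\|w_j\|^2 .$$

Each link $\frac12(|x_t-x_{t+1}|-\delta\|x\|)_+^2$ has a Lipschitz gradient. Where it is positive, and for $\delta\le1$, its Hessian is within $6\delta$ of $(o_t-o_{t+1})(o_t-o_{t+1})^\top$ in norm. The sum of these rank-one matrices has norm at most $4$. For $\delta\le\mu/(LT)$, the Hessian of $f^{c_m}$ thus lies almost everywhere between $\mu I$ and $(3\mu+L/2)I\preceq LI$.

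By symmetry, the minimizer lies in the span of the $o_t$. Its coordinates $x_t^\star$ do not depend on $m$ or $d$, so the tiers are compatible.

Put $\theta=4/\sqrt\kappa\le1$. For $\delta=0$, stationarity gives
$$x_T^\star-x_{T+1}^\star=\theta^2x_{T+1}^\star,\qquad x_{t-1}^\star-x_t^\star=x_t^\star-x_{t+1}^\star+\theta^2x_t^\star\quad(2\le t\le T).$$
Since $\frac{2\theta}{1+2\theta}+\theta^2\le2\theta$, downward induction gives $1\le x_{t-1}^\star/x_t^\star\le1+2\theta$. Hence
$$\|x^\star\|^2\le(T+1)e^{4\theta T}(x_{T+1}^\star)^2\le\theta^{-1}e^{5\theta T}(x_{T+1}^\star)^2 .$$
The minimizer is continuous in $\delta$ and proportional to $s$. We can therefore fix $\delta>0$ and $s$, independently of $d$, so that
$$\|x^\star\|=D,\qquad (x_{T+1}^\star)^2\ge\tfrac12\theta e^{-5\theta T}D^2 .$$

In the $t$-th occupied round of a tier, the decoy deletes links $t,\dots,T$. Its answers then involve only that tier's $o_1,\dots,o_t$. Consequently, conditional on the past, each of $o_t,\dots,o_{T+1}$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. By Markov's inequality, a query in this round satisfies
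$$\Pr\big(|x_j|>\tfrac\delta2\|x\|\big)\le\frac4{\delta^2(d-T)}\qquad\text{for each }j\ge t .$$
With probability $1-o(1)$, all deleted links have zero gradient at all queries, and the runs coincide.

The decoy output is independent of $o_{T+1}$. So $|\langle\hat w_1,o_{T+1}\rangle|\le\frac12\|\hat w_1\|$ with probability $1-o(1)$. Its squared error is then at least $\frac34(x_{T+1}^\star)^2$, which is the claimed term. ∎

### B.3 Proof of Proposition 3

Let $q$ be the Huber function, with $q(0)=0$ and $q'(t)=\max\{-1,\min\{1,t\}\}$. Let $w_1\in\mathbb R^d$ and $w_2,w_3\in\mathbb R$, and let $o$ be a uniform unit vector. Set
$$f^{c_1}=0,\qquad f^{c_2}=q(w_2),\qquad f^{s_1}=f^{s_2}=q\big(w_2-1+\psi(2(w_1-o))\big)+q(w_3).$$
These objectives have the stated convexity, smoothness and coupling, and $(o,0,0)$ is optimal for both tiers.

The decoy replaces $\psi$ by $0$ and is independent of $o$. With probability $1-o(1)$, neither its queries nor its output have a first module within $1/2$ of $o$. The runs then coincide. At the output, $\partial_{w_2}f^{c_2}=q'(\hat w_2)$ and $\partial_{w_2}f^{s_1}=q'(\hat w_2-1)$, and one of these has absolute value at least $1/2$. Averaging over $o$ gives a fixed instance. ∎
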